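\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimax Rates for Learning under\\ Nonstationary Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction with a bounded VC subgraph class, when the data have $\beta$-mixing coefficients $O(k^{-r})$ and their marginal distributions move a total distance $O(T^{\alpha})$ in $T$ steps. Hanneke and Yang bounded the cumulative excess risk by $O(T^{1-(1-\alpha)r/(3+3r)})$ and asked for the optimal rate. We show that the minimax rate is $T^{1-(1-\alpha)\kappa}$, where $\kappa=\min\{1/3,\,r/(1+2r)\}$, and that one method attains it without knowing $\alpha$ or $r$. For drift measured in total variation, our upper and lower bounds match up to constants for every $r>0$, including in their dependence on the dimension. For drift measured by discrepancy the same holds, except for a factor $(\log T)^{1/3}$ at $r=1$.
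\end{abstract}

\section{Introduction}

A learner watches a stream of data and must commit to a predictor before each new point arrives. Its expected loss on that point is compared with the best expected loss available in a given class, and the differences are added up over time. We ask how fast this sum must grow when the data are dependent and their distribution also changes.

For dependence alone, much is known about uniform convergence. For stationary processes with $\beta_k=O(k^{-r})$, \citet{yu} obtained the rate $n^{-r'/(1+r')}$ over VC classes for every $r'<r\le1$, and \citet{arcones} obtained $n^{-1/2}$ for $r>1$. \citet{rio98} covered all summable coefficients by means of maximal coupling. \citet{deb} proved maximal inequalities under bracketing conditions, with rates $n^{-r/(1+r)}$ and $n^{-1/2}$ on the two sides of $r=1$ for small classes; see also \citet{pouzo}.

For drift alone, independent data whose distribution moves by $\gamma$ per step permit excess risk of order $(d\gamma)^{1/3}$ in dimension $d$, and no better \citep{barve,long}. \citet{mohri} replaced total variation by a discrepancy adapted to the class, and \citet{besbes} studied cumulative drift budgets in convex optimization. Methods that adapt to unknown drift were given by \citet{mazzetto} and \citet{huang}.

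The two difficulties were treated together by \citet{kuznetsov} and by \citet{hy}, whose formulation we follow. Hanneke and Yang minimize empirical risk on a thinned window of recent data, tuned to the drift exponent $\alpha$ and the mixing exponent $r$. They prove that the cumulative excess risk is
\begin{equation}\label{eq:old}
O\big(T^{1-(1-\alpha)\frac{r}{3+3r}}\big),
\end{equation}
and they leave optimality and lower bounds open. We know of no later improvement under their assumptions. \citet{brock} obtain fast rates for nonstationary mixing data, but assume in addition a Bernstein condition, control of $\rho$-mixing coefficients, and comparability of the marginals. Their lower bound concerns Gaussian mean estimation.

We improve the exponent in \eqref{eq:old} for all $\alpha$ and $r$, and show that the new exponent is optimal. For $r\ne1$, the upper bound is the one the stationary results suggest, and the work is to prove a deviation inequality that needs no stationarity or bracketing and loses no logarithm. At $r=1$ that inequality does lose a logarithm, which we avoid by continuing to learn online within each window. The lower bound for $r<1$ comes from noise-free processes that occasionally emit a long binary search.

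\subsection{Definitions and Summary of Main Result}

Let $\F$ be a class of measurable functions $\Z\to[0,1]$ with pseudo-dimension $1\le d<\infty$. To avoid questions of measurability we take $\F$ countable. The data are random variables $Z_1,Z_2,\ldots$ with marginals $P_1,P_2,\ldots$. We write $Pf=\int f\,dP$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Intervals of time are intervals of integers. A \emph{method} chooses $\hat f_t\in\F$ using $Z_1,\ldots,Z_{t-1}$ and, possibly, randomness independent of the data. Its cumulative excess risk is
\[
R_T=\sum_{t=1}^T\Big(\E\,\hat f_t(Z_t)-\inf_{f\in\F}P_tf\Big).
\]

Drift is described by numbers $\Delta_1=0,\Delta_2,\ldots$ such that
\[
\sup_{f\in\F}|P_tf-P_{t-1}f|\le\Delta_t\qquad(t\ge2),
\]
and we put $V_T=\sum_{t\le T}\Delta_t$. The supremum is called the \emph{discrepancy}. At $r=1$ only, we will also refer to the condition
\begin{equation}\label{eq:pair}
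\sup_{f,g\in\F}\big|P_t(f-g)^2-P_{t-1}(f-g)^2\big|\le\Delta_t\qquad(t\ge2).
\end{equation}
Both conditions hold if $\|P_t-P_{t-1}\|\le\Delta_t$.

For random elements $X,Y$, let $\beta(X,Y)=\|\P_{(X,Y)}-\P_X\times\P_Y\|$. The mixing coefficients are $\beta_k=\sup_\ell\beta((Z_t)_{t\le\ell},(Z_t)_{t\ge\ell+k})$. We assume that, for some $B,r>0$,
\begin{equation}\label{eq:mix}
\beta_k\le Bk^{-r}\qquad(k\ge1).
\end{equation}
The symbol $\lesssim$ hides factors depending only on $B$ and $r$. Set
\[
s=\min\Big\{\frac12,\frac r{1+r}\Big\},\qquad
\kappa=\frac s{1+s}=\min\Big\{\frac13,\frac r{1+2r}\Big\}.
\]

Our method is built from three rules for predicting on a block $I=(u,u+m]$, where $m$ is a power of two and $u\ge2m$. Let $S=(u-2m,u-m]$, and let $\hat P$ be the empirical distribution of $(Z_j)_{j\in S}$. Let $\G\subseteq\F$ be a smallest cover of $\F$ of radius $\sqrt{d/m}$ in $L_2(\hat P)$. Ties are always broken by a fixed enumeration. Put $L_t(g)=\sum_{u<j\le t}g(Z_j)$, which is zero for $t\le u$.

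\begin{description}
\item[Rule 1.] Throughout $I$, use one function $\hat f$ with $\hat P\hat f\le\inf_{f\in\F}\hat Pf+1/m$.
\item[Rule 2.] At time $t$, draw $g\in\G$ with probability proportional to $\exp(-\eta L_{t-1}(g))$, where $\eta=\sqrt{8\ln|\G|/m}$.
\item[Rule 3.] Draw independent standard normal variables $(\zeta_j)_{j\in S}$, and set $\xi(g)=\sum_{j\in S}\zeta_jg(Z_j)$. At time $t$, draw $g\in\G$ with probability proportional to $\exp((\xi(g)-L_{t-1}(g))/k)$, where $k=\lceil(m/d)^{1/3}\rceil$.
\end{description}

Choose $\hat f_1,\hat f_2$ arbitrarily, and divide the remaining times into epochs $(n,2n]$, $n=2,4,8,\ldots$. In each epoch there is an \emph{expert} $(a,i)$ for every $a\in\{1,\ldots,\log_2n\}$ and $i\in\{1,2,3\}$. It cuts the epoch into blocks of length $m=n2^{-a}$ and applies Rule $i$ to each. At time $t$, we let $\hat f_t$ be the function proposed by a random expert, where $(a,i)$ has probability proportional to
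\[
2^{-a}\exp\big(-n^{-1/2}\cdot(\text{loss of $(a,i)$ so far in the epoch})\big).
\]
This method depends only on $\F$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mix}. If $r\ne1$, or if $r=1$ and \eqref{eq:pair} holds, then for every $T$,
\begin{equation}\label{eq:main}
R_T\lesssim T\Big(\frac dT\Big)^{s}+T\Big(\frac{dV_T}T\Big)^{\kappa}.
\end{equation}
In particular, if $V_T=O(T^\alpha)$ with $\alpha\in[0,1)$, then
\[
R_T=O\big(T^{1-(1-\alpha)\kappa}\big)=
\begin{cases}
O\big(T^{\frac{1+(1+\alpha)r}{1+2r}}\big),&r<1,\\[3pt]
O\big(T^{\frac{2+\alpha}3}\big),&r\ge1.
\end{cases}
\]
If $r=1$ and \eqref{eq:pair} is not assumed, then \eqref{eq:main} holds with $d\ln(eT)$ in place of $d$.
\end{theorem}

For example, when $\alpha=0$ and $r=2$, the rate $T^{7/9}$ in \eqref{eq:old} becomes $T^{2/3}$. Section~\ref{sec:upper} proves the theorem. Section~\ref{sec:lower} shows that both terms of \eqref{eq:main} are necessary, for every $r$ and $d$, even under total variation drift.

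\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

Replacing $Z_t$ by $(f(Z_t))_{f\in\F}$ preserves the assumptions and the behavior of the method, so we may take $\Z$ Polish. We often use the following consequence of the definition of $\beta_k$. If $X$ is determined by $Z_1,\ldots,Z_{t-k}$ and by randomness independent of the data, and $\phi$ takes values in $[0,1]$, then
\begin{equation}\label{eq:decouple}
\E\,\phi(X,Z_t)\le\E\,P_t\phi(X,\cdot)+\beta_k.
\end{equation}

Two known results come first. One is the maximal coupling of \citet{goldstein} and \citet{berbee}; see \citet[Chapter 5]{rio17}. The other is the regret bound for exponential weights \citep[Chapter 2]{cbl}.

\begin{lemma}\label{lem:coupling}
Let $X$ and $Y=(Y_1,\ldots,Y_n)$ take values in Polish spaces. There is a function $Y'$ of $X$, $Y$ and an independent uniform variable, such that $Y'$ has the law of $Y$, is independent of $X$, and satisfies
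\[
\P\big((Y_j)_{j\ge i}\ne(Y'_j)_{j\ge i}\big)\le\beta\big(X,(Y_j)_{j\ge i}\big)\qquad\text{for all }i\le n.
\]
\end{lemma}

\begin{lemma}\label{lem:hedge}
Run exponential weights with prior $\pi$ and rate $\eta>0$ for $n$ rounds, on arbitrary losses in $[0,1]$. Its total loss, averaged over its own draws, exceeds that of any expert $i$ by at most $\eta^{-1}\ln(1/\pi_i)+\eta n/8$.
\end{lemma}

Let $\F_1=\{|f-g|:f,g\in\F\}$ and $\F_2=\{(f-g)^2:f,g\in\F\}$. Below, $\Hc$ is any of $\F,\F_1,\F_2$. For every probability measure $Q$, the covering numbers satisfy
\begin{equation}\label{eq:entropy}
\ln\mathcal N(\delta,\Hc,L_2(Q))\lesssim d\ln(e/\delta),\qquad0<\delta\le1.
\end{equation}
For $\F$ this follows from \citet[Theorem 6]{haussler}. For the other two classes, take pairs from a $\delta/4$-cover of $\F$. The next lemma follows from \eqref{eq:entropy} by symmetrization and chaining, as shown in Appendix~\ref{app}.

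\begin{lemma}\label{lem:measures}
Let $(A_b,A_b')$ be finitely many independent pairs of random measures. Suppose that $A_b$ and $A_b'$ are each a sum of $N_b\le M$ unit point masses, and that $\E A_bh=\E A'_bh$ for all bounded measurable $h$. If $\sum_b\E N_b^2\le\nu^2$ and $0<\lambda\le1$, then
\begin{align}
\E\sup_{h\in\Hc}\Big|\sum_b(A_b'h-A_bh)\Big|&\lesssim\nu\sqrt d,\label{eq:m1}\\
\E\sup_{h\in\F_1}\sum_b\big(A_b'h-(1+\lambda)A_bh\big)&\lesssim\frac{dM}\lambda\ln\Big(e+\frac\nu{M\sqrt d}\Big).\label{eq:m2}
\end{align}
\end{lemma}

To apply this to dependent data, we remove the dependence one dyadic scale at a time. The changes made at each scale are independent and centered, so they largely cancel.

\begin{lemma}\label{lem:dev}
Let $S$ be an interval whose length $m\ge d$ is a power of two. Let $\hat P$ be its empirical distribution, $\bar P=m^{-1}\sum_{t\in S}P_t$, and $\Lambda=\ln(em/d)$. Then
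\begin{equation}\label{eq:dev}
\E\sup_{h\in\Hc}|\hat Ph-\bar Ph|\lesssim
\begin{cases}(d/m)^s,&r\ne1,\\ \Lambda\sqrt{d/m},&r=1.\end{cases}
\end{equation}
Moreover, if $r=1$, then
\begin{equation}\label{eq:onesided}
\E\sup_{h\in\F_1}(\bar Ph-31\hat Ph)\lesssim\sqrt{d/m}.
\end{equation}
\end{lemma}

\begin{proof}
We may replace $r$ by $\min\{r,3/2\}$, which leaves $s$ unchanged. Let $k=2^J$ be the largest power of two not exceeding $(m/d)^{1/(1+r)}$. Cut $S$ into pieces of length $k$, and let $S'$ be the union of either the odd-numbered or the even-numbered pieces. It suffices to bound the unnormalized sums over each such $S'$ and add the results.

For $0\le j\le J$, cut each piece of $S'$ into cells of length $2^j$. Let $Q_j$ be the law on $\Z^{S'}$ under which these cells are independent and each has its true law. Apply Lemma~\ref{lem:coupling} to the pieces of $S'$ in order, with $X$ consisting of the earlier pieces and their copies. The copies have joint law $Q_J$, and each differs from its original with probability at most $\beta_k$. Passing from the true law to $Q_J$ therefore changes either expected supremum, before normalization, by at most
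\begin{equation}\label{eq:top}
31m\beta_k\lesssim m(d/m)^{r/(1+r)}\le m(d/m)^s.
\end{equation}

Now fix $1\le j\le J$ and let $Y\sim Q_j$. Independently in each cell $b$ of length $2^j$, keep the first half and use Lemma~\ref{lem:coupling} to replace the second half by a copy independent of the first. The result $Y'$ has law $Q_{j-1}$. Put
\[
A_b=\sum_{t\in b:\,Y_t\ne Y_t'}\delta_{Y_t},\qquad
A'_b=\sum_{t\in b:\,Y_t\ne Y_t'}\delta_{Y'_t},
\]
and let $N_b\le2^j$ be the number of terms. Since $Y_t$ and $Y_t'$ have the same law, $\E A_bh=\E A_b'h$. If $N_b\ge i$, there is a disagreement at or after position $i$ of the second half. Hence $\P(N_b\ge i)\le\beta_i$, and
\begin{equation}\label{eq:nu}
\sum_b\E N_b^2\le\frac m{2^j}\sum_{i=1}^{2^j}(2i-1)\beta_i\lesssim m2^{j(1-r)}.
\end{equation}

Let $\psi_j=\E_{Y\sim Q_j}\sup_{h\in\Hc}|\sum_{t\in S'}(h(Y_t)-P_th)|$. Jensen's inequality and \eqref{eq:m1}, applied to single points and independent copies of them, give $\psi_0\lesssim\sqrt{dm}$. By \eqref{eq:m1} and \eqref{eq:nu}, $\psi_j-\psi_{j-1}\lesssim\sqrt{dm}\,2^{j(1-r)/2}$. Thus
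\[
\psi_J\lesssim\sqrt{dm}\sum_{j=0}^J2^{j(1-r)/2}.
\]
The sum is bounded if $r>1$, and is $J+1\lesssim\Lambda$ if $r=1$. If $r<1$, then $\psi_J\lesssim\sqrt{dm}\,k^{(1-r)/2}\le m(d/m)^{r/(1+r)}$. With \eqref{eq:top}, this proves \eqref{eq:dev}.

For \eqref{eq:onesided}, let $r=1$, so that $k\le\sqrt{m/d}<2k$. Put $\lambda_j=2^{-(J-j)/2}$ and $a_j=\prod_{i=1}^j(1+\lambda_i)$. Then $a_0=1$ and $a_J\le\exp(1/(1-2^{-1/2}))<31$. Define
\[
\chi_j=\E_{Y\sim Q_j}\sup_{h\in\F_1}\sum_{t\in S'}\big(P_th-a_jh(Y_t)\big).
\]
As before, $\chi_0\lesssim\sqrt{dm}$. In the coupling at scale $j$, nonnegativity of $h$ gives
\[
\sum_{t\in S'}\big(h(Y_t')-(1+\lambda_j)h(Y_t)\big)\le\sum_b\big(A_b'h-(1+\lambda_j)A_bh\big).
\]
So $\chi_j-\chi_{j-1}$ is at most $a_{j-1}$ times the left side of \eqref{eq:m2}, with $\lambda=\lambda_j$, $M=2^j$ and $\nu\lesssim\sqrt m$. This yields
\[
\chi_j-\chi_{j-1}\lesssim dk\,2^{-(J-j)/2}(1+J-j).
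\]
Summing gives $\chi_J\lesssim\sqrt{dm}+dk\lesssim\sqrt{dm}$. Together with $a_J<31$ and \eqref{eq:top}, this proves \eqref{eq:onesided}.
\end{proof}

We turn to the three rules. Exponential weights on a cover built from a sample is a known device \citep{lazaric,simulators}. The analysis of Rule~3 uses Gaussian smoothing of a potential, in the tradition of \citet{abernethy}. Gaussian perturbations on past observations appear in \citet{buzaglo}, and \citet{voitovych} control the variance of Gaussian-perturbed exponential weights by Stein's identity, as we do in \eqref{eq:stein}. Those two papers treat i.i.d.\ or smoothed covariates. Here the next point may be singular given the past, so we make the weights move slowly enough for mixing to apply.

\begin{lemma}\label{lem:block}
Consider a block $I=(u,u+m]$ with $m\ge d$. Let $D=\sum_{t=u-2m+1}^{u+m}\Delta_t$ and $\Lambda=\ln(em/d)$. Let $R^{(i)}$ be the excess risk of Rule $i$, summed over $I$.
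\begin{enumerate}
\item If $r\ne1$, then $R^{(1)}\lesssim m(d/m)^s+mD$.
\item If $r=1$, then $R^{(2)}\lesssim\sqrt{dm\Lambda}+mD$.
\item If $r=1$ and \eqref{eq:pair} holds, then $R^{(3)}\lesssim\sqrt{dm}+mD$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in I$ we have $\sup_f|P_tf-\bar Pf|\le D$. Also, \eqref{eq:decouple} applies with lag $m$ to functions of $(Z_j)_{j\in S}$, and $\beta_m\lesssim(d/m)^s$.

\emph{Rule 1.} For each $t\in I$,
\[
\E\hat f(Z_t)-\inf_fP_tf\le\beta_m+2D+\frac1m+2\,\E\sup_f|\hat Pf-\bar Pf|,
\]
and \eqref{eq:dev} gives the claim.

\emph{The cover.} From now on $r=1$. By \eqref{eq:entropy}, $\ln|\G|\lesssim d\Lambda$. Fix $f\in\F$, and let $g_f$ be its nearest element of $\G$ in $L_2(\hat P)$. Then $\hat P|f-g_f|\le\sqrt{d/m}$, so \eqref{eq:onesided} gives $\E\bar P|f-g_f|\lesssim\sqrt{d/m}$. For $t\in I$,
\[
\E g_f(Z_t)\le\bar Pf+\E\bar P|f-g_f|+D+\beta_m.
\]
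Sum over $t$, take the infimum over $f$, and use $\inf_f\bar Pf\le\inf_fP_tf+D$. We obtain
\begin{equation}\label{eq:cover}
\E\min_{g\in\G}L_{u+m}(g)-\sum_{t\in I}\inf_fP_tf\lesssim\sqrt{dm}+mD.
\end{equation}

\emph{Rule 2.} By Lemma~\ref{lem:hedge}, its regret against the best element of $\G$ is at most $\sqrt{m\ln|\G|/2}$. Add \eqref{eq:cover}.

\emph{Rule 3.} Let $p_t$ be the distribution used at time $t$. For a distribution $p$ on $\G$, write
\begin{equation}\label{eq:var}
v(p,z)=\mathrm{Var}_{g\sim p}\,g(z)=\tfrac12\sum_{g,h\in\G}p(g)p(h)(g(z)-h(z))^2.
\end{equation}
Let $\Phi_t=k\ln\sum_{g\in\G}\exp((\xi(g)-L_t(g))/k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Phi_t-\Phi_{t-1}\le-\sum_gp_t(g)g(Z_t)+\frac{v(p_t,Z_t)}k.
\]
Dudley's entropy bound and \eqref{eq:entropy}, applied given the data, show that $\E\max_g\xi(g)\lesssim\sqrt{dm}$. Hence $\E\Phi_u\lesssim\sqrt{dm}+kd\Lambda$. The minimizer of $L_{u+m}$ over $\G$ does not depend on $\zeta$, so $\E\Phi_{u+m}\ge-\E\min_gL_{u+m}(g)$. Therefore
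\begin{equation}\label{eq:potential}
\E\sum_{t\in I}\sum_gp_t(g)g(Z_t)-\E\min_{g\in\G}L_{u+m}(g)
\lesssim\sqrt{dm}+kd\Lambda+\frac1k\sum_{t\in I}\E v(p_t,Z_t).
\end{equation}

Introduce the delayed weights $q_t(g)\propto\exp((\xi(g)-L_{t-k}(g))/k)$. As $0\le L_{t-1}-L_{t-k}\le k$, we have $p_t\le e\,q_t$, and so $v(p_t,\cdot)\le e^2v(q_t,\cdot)$. Since $k\le m$, the pair $(\G,q_t)$ is determined by $\zeta$ and $Z_1,\ldots,Z_{t-k}$. By \eqref{eq:var}, $2v(q_t,\cdot)$ is a convex combination of members of $\F_2$. Applying \eqref{eq:decouple} and then \eqref{eq:pair},
\begin{equation}\label{eq:transfer}
\E v(q_t,Z_t)\le\E\hat Pv(q_t,\cdot)+\E\sup_{h\in\F_2}|\hat Ph-\bar Ph|+D+\beta_k.
\end{equation}

To bound the first term, condition on the data. For $j\in S$,
\[
\frac{\partial}{\partial\zeta_j}\sum_gq_t(g)g(Z_j)=\frac{v(q_t,Z_j)}k.
\]
Use the Gaussian identity $\E[\zeta_jF(\zeta)]=\E[\partial_jF(\zeta)]$ and sum over $j\in S$:
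\begin{equation}\label{eq:stein}
\frac mk\,\E\hat Pv(q_t,\cdot)=\E\sum_gq_t(g)\xi(g)\le\E\max_g\xi(g)\lesssim\sqrt{dm}.
\end{equation}
By \eqref{eq:transfer}, \eqref{eq:stein} and \eqref{eq:dev}, the right side of \eqref{eq:potential} is at most a constant times
\[
\sqrt{dm}+kd\Lambda+\frac{\Lambda\sqrt{dm}}k+\frac{mD}k+\frac m{k^2}.
\]
For $k=\lceil(m/d)^{1/3}\rceil$ this is $\lesssim\sqrt{dm}+mD$. Adding \eqref{eq:cover} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace the data after time $T$ by independent draws from $P_T$, independent of the past, and set $\Delta_t=0$ for $t>T$. The assumptions are preserved, $R_T$ is unchanged, and every later round has nonnegative excess risk. So $R_T$ is at most $2$ plus the total excess risk of the complete epochs $(n,2n]$ with $n<T$.

Take $(i,d')=(1,d)$ if $r\ne1$. Take $(i,d')=(3,d)$ if $r=1$ and \eqref{eq:pair} holds, and $(i,d')=(2,d\ln(eT))$ in the remaining case. Fix an epoch and a power of two $m=n2^{-a}\le n/2$. Each $\Delta_t$ enters $D$ for at most three blocks. By Lemma~\ref{lem:block}, the excess risk of expert $(a,i)$ over the epoch is at most a constant times
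\begin{equation}\label{eq:epoch}
n(d'/m)^s+mV_T.
\end{equation}
This also holds, trivially, if $m<d$. By Lemma~\ref{lem:hedge}, our method loses at most a further
\[
\sqrt n\,\big(\ln(3\cdot2^a)+1/8\big)\lesssim\sqrt{n2^a}=n/\sqrt m\le n(d'/m)^s.
\]
So the bound \eqref{eq:epoch} applies to the method, for every such $m$.

If $d'V_T\ge n$, the excess risk of the epoch is at most $n\le n(d'V_T/n)^\kappa$. Otherwise, take the largest power of two $m$ not exceeding $\min\{n/2,\ d'(n/(d'V_T))^{1/(1+s)}\}$, where the second entry is infinite if $V_T=0$. In both cases the excess risk of the epoch is
\[
\lesssim n(d'/n)^s+n(d'V_T/n)^\kappa.
\]
Both terms grow geometrically along $n=2,4,8,\ldots$, so summing gives \eqref{eq:main} with $d'$ in place of $d$. The asymptotic statement follows because $(1-\alpha)\kappa\le s$.
\end{proof}

If $\alpha$ and $r\ne1$ are known, as in \citet{hy}, randomization is unnecessary. By \eqref{eq:epoch}, Rule~1 alone, with $m$ of order $n^{(1-\alpha)/(1+s)}$, achieves $O(T^{1-(1-\alpha)\kappa})$.

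\section{Lower Bounds}\label{sec:lower}

We use $d$ separate threshold classifiers. Let $\Z$ consist of a point $\bot$ and all triples $(i,x,y)\in\{1,\ldots,d\}\times[0,1]\times\{0,1\}$. For rational $w\in[0,1]^d$, put
\[
f_w(\bot)=0,\qquad f_w(i,x,y)=\ind\big[\ind[x\le w_i]\ne y\big].
\]
The class $\mathcal T_d$ of these functions has pseudo-dimension $d$.

\begin{theorem}\label{thm:lower}
Let $r>0$, $T\ge d$ and $0\le V\le T/d$. For every method for $\mathcal T_d$, there is a process with $\beta_k\le k^{-r}$ for all $k$ and $\sum_{t=2}^T\|P_t-P_{t-1}\|\le V$, on which
\[
R_T\ge\frac1{500}\Big[T\Big(\frac dT\Big)^s+T\Big(\frac{dV}T\Big)^\kappa\Big].
\]
\end{theorem}

At $V=T/d$ the bound is already linear in $T$, so the restriction on $V$ loses nothing. The process is assembled from segments of the following kind.

\begin{lemma}\label{lem:segment}
For each $r$ and $d$ there is a distribution $P_*$ with the following property. For every integer $m\ge d$, with $\epsilon=\frac14(d/m)^s$, there is a finite family of laws $Q_\omega$ on $\Z^m$ such that:
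\begin{enumerate}
\item Under $Q_\omega$, we have $\beta_j\le j^{-r}$ for all $j$. All $m$ marginals are equal, and are within $\epsilon$ of $P_*$ in total variation.
\item Under $Q_\omega$, every method has excess risk in $[0,2\epsilon]$ in each round.
\item For uniformly random $\omega$, every method has average cumulative excess risk at least $\epsilon m/18$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $r<1$.} Let $k=\lfloor(m/d)^{1/(1+r)}\rfloor$ and $\omega\in\{0,1\}^{d\times k}$. Define
\[
x_{ij}=\sum_{l<j}\omega_{il}2^{-l}+2^{-j},\qquad z_{ij}=(i,x_{ij},\omega_{ij}).
\]
This is the binary search familiar from online learning \citep{littlestone}. The thresholds $w_i=\sum_{l\le k}\omega_{il}2^{-l}+2^{-k-1}$ have zero loss on every $z_{ij}$.

Cut the $m$ rounds into runs of length $k$, truncating the last if necessary. The runs are independent. With probability $1-\epsilon$, a run consists entirely of $\bot$. Otherwise it draws a type $i\in\{1,\ldots,d\}$ and a starting position $U\in\{1,\ldots,k\}$, independently and uniformly, and consists of
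\[
z_{iU},\,z_{i,U+1},\ldots,z_{ik},\,z_{i1},\ldots,z_{i,U-1}.
\]
Because of the random rotation, every marginal equals $(1-\epsilon)\delta_\bot+\frac\epsilon{dk}\sum_{i,j}\delta_{z_{ij}}$. Take $P_*=\delta_\bot$. The optimal risk is zero and no function has a loss at $\bot$, which gives property~2.

For $j\ge k$ we have $\beta_j=0$. For $j<k$, the past and future are dependent only through two parts of a single run. These parts are both entirely $\bot$ with probability $1-\epsilon$ under their joint law, and $(1-\epsilon)^2$ under the product of their laws. Hence $\beta_j\le2\epsilon\le k^{-r}\le j^{-r}$, which gives property~1.

There are at least $m/(2k)$ complete runs, and $\epsilon m/(2kd)\ge1/8$. So each type $i$ occurs in a complete run with probability at least $1-e^{-1/8}>1/9$. Condition on which runs are active and on their types and starting positions, all of which are independent of $\omega$. Consider the first run of type $i$, and a position $j$ with $U\le j\le k$. The data preceding $z_{ij}$, and the point $x_{ij}$ itself, depend on row $i$ of $\omega$ only through $\omega_{i1},\ldots,\omega_{i,j-1}$. The label $\omega_{ij}$ is therefore a fresh fair bit, and the expected loss on $z_{ij}$ is $1/2$. There are $(k+1)/2$ such positions on average. The total expected loss is thus at least $dk/36$. Since $dk\ge\frac12d(m/d)^{1/(1+r)}=2\epsilon m$, property~3 follows.

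\emph{The case $r\ge1$.} Here the standard hypercube construction suffices. For $\omega\in\{-1,1\}^d$, take i.i.d.\ points $(i,1/2,y)$, with $i$ uniform and $\P(y=1\mid i)=1/2+\epsilon\omega_i$. Let $P_*$ be the same distribution with fair labels. The excess risk of a function is $2\epsilon/d$ times the number of types on which it predicts the less likely label. This gives properties 1 and~2.

If two parameters differ in one coordinate, the Kullback--Leibler divergence between their laws is
\[
\frac md\,2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16\epsilon^2m}d=1.
\]
By Pinsker's inequality, any guess of $\omega_i$ from the data is wrong with average probability at least $(1-2^{-1/2})/2>1/8$. Each round thus has average excess risk at least $\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_*=d(T/(dV))^{1/(1+s)}\in[d,\infty]$ and $m=\min\{T,\lceil m_*\rceil\}$. Concatenate independent segments of length $m$ from Lemma~\ref{lem:segment}, each with its own parameter. Fix these parameters. A past and a future share at most one segment, so $\beta_k\le k^{-r}$. If $m=T$, there is no drift up to time $T$. Otherwise $m\ge m_*$, and the drift is at most
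\[
\frac{2\epsilon T}m=\frac T{2d}\Big(\frac dm\Big)^{1+s}\le V.
\]

Now draw the parameters independently and uniformly. Earlier segments are independent of the current segment and its parameter, so they can be regarded as part of the method's randomization. By properties 2 and~3, the average of $R_T$ is at least $\lfloor T/m\rfloor\epsilon m/18\ge\epsilon T/36$. Some fixed choice of parameters gives at least this value. Finally, $m\le\min\{T,2m_*\}$ implies
\[
4\epsilon\ge\max\big\{(d/T)^s,\ 2^{-1/2}(dV/T)^\kappa\big\},
\]
and the claim follows.
\end{proof}

\subsection{A Single Process for All Horizons}

The process in Theorem~\ref{thm:lower} depends on $T$, whereas \eqref{eq:old} is an asymptotic statement about a fixed process. Our exponent is optimal in that sense too.

\begin{theorem}\label{thm:single}
Fix $r>0$, $\alpha\in(0,1)$ and a method for $\mathcal T_1$. There is a process with $\beta_k\le k^{-r}$ and $\sum_{t=2}^T\|P_t-P_{t-1}\|=O(T^\alpha)$ such that
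\[
\limsup_{T\to\infty}\,R_T/T^{1-(1-\alpha)\kappa}>0.
\]
Also, for each $\theta<1-\kappa$, there is a process with $\beta_k\le k^{-r}$ and $\sum_{t\ge2}\|P_t-P_{t-1}\|<\infty$ such that $\limsup_TR_T/T^\theta=\infty$.
\end{theorem}

\begin{proof}
We carry out the construction for any nonzero $\alpha\in(-s,1)$. For $n=1,2,4,\ldots$, let $m_n$ be the smallest power of two that is at least $n^{(1-\alpha)/(1+s)}$. It divides $n$. Put $\epsilon_n=m_n^{-s}/4$. Let $Z_1\sim P_*$, and fill each $(n,2n]$ with segments of length $m_n$ from Lemma~\ref{lem:segment}, all independent. The mixing condition holds as before.

By the triangle inequality through $P_*$, each segment accounts for at most $2\epsilon_n$ of drift. The segments of $(n,2n]$ therefore account for at most $2\epsilon_nn/m_n\le n^\alpha/2$. So the cumulative drift is $O(T^\alpha)$ if $\alpha>0$, and is bounded if $\alpha<0$.

Draw all the parameters independently and uniformly. Let $X_n$ be the excess risk on $(n,2n]$ given the parameters, divided by $n\epsilon_n$. Then $0\le X_n\le2$ and $\E X_n\ge1/18$. By the reverse Fatou lemma, some sequence of parameters has $\limsup_nX_n\ge1/18$. For this sequence,
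\[
R_{2n}\ge n\epsilon_nX_n\ge\tfrac18\,n^{1-(1-\alpha)\kappa}X_n.
\]
This proves the first claim. For the second, choose $\alpha<0$ so close to zero that $1-(1-\alpha)\kappa>\theta$.
\end{proof}

\section{Discussion and Open Problems}

Under total variation drift, polynomial mixing leaves the minimax rate of independent data unchanged exactly when $r\ge1$. This includes the boundary case, where the coefficients need not be summable. \citet{hy} also asked whether the rate $O(T^{(3+r)/(3+2r)})$ can be achieved for all processes with $\alpha=0$. By Theorems~\ref{thm:main} and~\ref{thm:single}, it can if and only if $r\le3$, and for $r<3$ a strictly smaller exponent is possible.

Theorem~\ref{thm:main} covers a constant drift rate as well. If $\Delta_t\le\gamma\le1/d$ and $T\ge1/\gamma$, then \eqref{eq:main} gives $R_T\lesssim(d\gamma)^\kappa T$. This extends the bound $(d\gamma)^{1/3}T$ for product processes to every $r>1$, and to $r=1$ under \eqref{eq:pair}.

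Some questions remain. At $r=1$, when only the discrepancy is controlled, we have not determined whether the extra factor $(\log T)^{1/3}$ is needed. Our lower bound is also a worst case over classes. For a finite class, restarted exponential weights achieves $O(T^{(2+\alpha)/3})$ under arbitrary dependence, and it would be interesting to characterize the real-valued classes for which slow mixing has a cost. Finally, Rules 2 and~3 work with a cover whose size may be exponential in $d$. We do not know whether the rate at $r=1$ can be attained with polynomially many calls to an empirical risk minimizer.

\appendix
\section{Proof of Lemma~\ref{lem:measures}}\label{app}

Fix the measures $A_b$, let $N=(\sum_bN_b^2)^{1/2}$, and consider the set of vectors $K=\{(A_bh)_b:h\in\Hc\}$. We may assume $N>0$. By Cauchy--Schwarz,
\[
\sum_b(A_bh-A_bh')^2\le N^2\,Q(h-h')^2,\qquad\text{where }Q=N^{-2}\sum_bN_bA_b
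\]
is a probability measure. By \eqref{eq:entropy}, for $0<\delta\le N$ the set $K$ has a Euclidean $\delta$-cover $K_\delta\subseteq K$ with $\ln|K_\delta|\lesssim d\ln(eN/\delta)$. Let $\sigma=(\sigma_b)$ be independent uniform signs. Dudley's bound \citep[Corollary 2.2.8]{vw} gives
\begin{equation}\label{eq:dudley}
\E_\sigma\sup_{x,y\in K:\,\|x-y\|_2\le\delta}|\langle\sigma,x-y\rangle|
\lesssim\int_0^\delta\sqrt{d\ln(eN/z)}\,dz\lesssim\delta\sqrt{d\ln(eN/\delta)}.
\end{equation}
The diameter of $K$ and the norms of its elements are at most $N$, so $\E_\sigma\sup_{x\in K}|\langle\sigma,x\rangle|\lesssim N\sqrt d$. The same holds for $A_b'$. Center $A_bh$ and $A_b'h$ at their common mean $\mu_b(h)$ and symmetrize each. Since $\E N\le\nu$, this proves \eqref{eq:m1}.

For \eqref{eq:m2}, let $\Hc=\F_1$. We use offset symmetrization, as in \citet{liang}. Write
\[
A_b'h-(1+\lambda)A_bh=\big[A_b'h-(1+\tfrac\lambda2)\mu_b(h)\big]+\big[(1+\tfrac\lambda2)\mu_b(h)-(1+\lambda)A_bh\big].
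\]
By Jensen's inequality, each bracket contributes at most $\E\sup_h\sum_b(aX_bh-a'\tilde X_bh)$. Here $X,\tilde X$ are independent copies of either $A'$ or $A$, and $1\le a<a'\le2$ with $a'-a=\lambda/2$. Now
\[
aX_b-a'\tilde X_b=\tfrac{a+a'}2(X_b-\tilde X_b)-\tfrac\lambda4(X_b+\tilde X_b).
\]
Exchange $X_b$ and $\tilde X_b$ according to $\sigma_b$. The functions in $\F_1$ are nonnegative and include zero, so the contribution is at most
\[
2\,\E\sup_h\sum_b\big(\tfrac{a+a'}2\sigma_b-\tfrac\lambda4\big)X_bh\le4\,\E\sup_h\sum_b\big(\sigma_b-\tfrac\lambda8\big)X_bh.
\]

Condition on $X$, define $K$ from $X$, and put $\tau=\lambda/(8M)$. Coordinates of vectors in $K$ lie in $[0,M]$, so the last supremum is at most $\sup_{x\in K}(\langle\sigma,x\rangle-\tau\|x\|_2^2)$. If $y\in K_\delta$ is within $\delta$ of $x$, then
\[
\langle\sigma,x\rangle-\tau\|x\|_2^2\le\langle\sigma,x-y\rangle+\big(\langle\sigma,y\rangle-\tfrac\tau2\|y\|_2^2\big)+\tau\delta^2.
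\]
The first term is controlled by \eqref{eq:dudley}. The expected maximum of the second is at most $\tau^{-1}\ln|K_\delta|$, because $\E_\sigma\exp(\tau\langle\sigma,y\rangle-\tau^2\|y\|_2^2/2)\le1$. With $\delta=\min\{N,\sqrt d/\tau\}$, the total is
\[
\lesssim\frac d\tau\ln\frac{eN}\delta\lesssim\frac{dM}\lambda\ln\Big(e+\frac N{M\sqrt d}\Big).
\]
Concavity of the logarithm and $\E N\le\nu$ give \eqref{eq:m2}.\qed

\end{document}
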